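# Seen from a data point, intrinsic dimension is at most ambient dimension plus a constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic dimension of Sutton, Zhou, Gorban and Tyukin measures the separability of data about a chosen centre, and a well placed centre can make it infinite even in the plane. We ask how large it can be when the centre has to come from the data. For every distribution on $\mathbb R^d$, we show that the intrinsic dimension about a random data point has mean less than $d+20$, while some distributions exceed $d-3$ at every data point. We also determine, up to absolute constants, the heaviest possible tail of this dimension and the least one shot error compatible with a given Bayes error. Geometrically, our bound shows that the least probability of a random triangle in $\mathbb R^d$ being obtuse has order exactly $2^{-d}$, where the known lower bound had order $4^{-d}$.

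**Keywords:** intrinsic dimension, stochastic separation, one shot learning, obtuse triangles.

## 1. Introduction

Stochastic separation theorems state that two samples from a regular high dimensional distribution are very likely to be separated by a simple linear discriminant [2]. Sutton, Zhou, Gorban and Tyukin [1] turned this around, using the probability of failure to define dimension. We recall their definition with the centre made explicit.

**Definition 1 (Intrinsic dimension about a centre [1]).** For distributions $X,Y$ on $\mathbb R^d$ and a point $c\in\mathbb R^d$, the *relative intrinsic dimension* $n_c(Y,X)\in[-1,\infty]$ is given by
$$P\big(x\sim X,\ y\sim Y:(x-y,y-c)\ge0\big)=2^{-n_c(Y,X)-1}.$$
The *intrinsic dimension* of a distribution $\mathcal D$ is $n_c(\mathcal D)=n_c(\mathcal D,\mathcal D)$.

The normalisation gives a uniform ball in $\mathbb R^d$ dimension $d$ about its centre. Suppose, however, that the data are uniform on a circle with centre $c$. Then $(x-y,y-c)=-\frac12\|x-y\|^2$, so the intrinsic dimension is infinite. Two identical classes on this circle have infinite relative dimension, although no classifier can tell them apart. When $c$ is moved onto the circle, the probability in Definition 1 becomes $\frac14$ and the dimension falls to $1$.

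In the learning problem of [1], the centre carries what is known about the class $X$, so with a single example it is natural to use that example as the centre. This suggests the following question.

*How far can the intrinsic dimension exceed the ambient dimension when the centre is itself sampled from the data?*

The excess is bounded by an absolute constant, with no assumption on the distribution. Theorem 5 gives
$$P\big(c\sim\mathcal D: n_c(\mathcal D)\ge d+17+t\big)\le2^{-t/2}\qquad(t\ge0),$$
and Theorem 7 shows that only the number $17$ can be improved. The relative version shows that a relative dimension well above $d$, measured about typical data points, certifies a small Bayes error. In Section 4 we consider centres obtained by averaging many examples.

Earlier estimates of separability concern a fixed centre and a regular distribution. Those in [2] give lower bounds on $n_c$, while the half-space depth estimate of Brazitikos, Giannopoulos and Pafis [3] implies $n_c=O(d)$ for log-concave data.

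The closest work comes from discrete geometry, since $(x-y,y-c)>0$ says that the triangle $xyc$ is obtuse at $y$. Danzer and Grünbaum [4] proved that any $2^d+1$ points in $\mathbb R^d$ determine an obtuse angle. Gerencsér and Harangi [5] constructed $2^{d-1}+1$ points which determine only acute angles, and have recently improved the upper bound for such sets [6]. The least *proportion* of obtuse triangles was studied in the plane in [7], and lies between $\frac13$ and $\frac49$ there (see [8]). Drivas and Retakh [9] consider its decay with $d$, deriving lower bounds from the number of points needed to force one obtuse triangle.

Combined with de Caen's inequality [10], the theorem of [4] gives a proportion of order $4^{-d}$. No counting argument based only on that theorem can do better. Indeed, if a large set is split into $2^{d-1}$ equal parts, then any $2^d+1$ elements include three from one part, yet such triples have density about $4^{1-d}$. Corollary 4 gives the correct order, $2^{-d}$.

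Our starting point is the packing argument of [4], which uses half-size copies of a convex hull (see also its development by Kupavskii and Zakharov [11]). We use reflected copies instead, iterate the resulting map, and follow its entropy inside a random convex body. We borrow the link between guessing and entropy from Massey [12], a dilation inequality from Lovász and Simonovits [13], and the idea of sampling constraints from Clarkson and Shor [14].

## 2. Separability of finite data sets

We write $|B|$ for volume, $H$ for discrete entropy and $h$ for differential entropy. All logarithms and entropies are in base $2$. For distinct points $x,y$, define
$$f_{xy}(w)=\frac{(2w-x-y,\,x-y)}{\|x-y\|^2},\qquad S_{xy}(r)=\{w:|f_{xy}(w)|\le r\}.$$
The affine function $f_{xy}=-f_{yx}$ equals $1$ at $x$ and $-1$ at $y$, and
$$(x-y,y-c)=-\tfrac12\|x-y\|^2\big(1+f_{xy}(c)\big).\tag{1}$$

We also use the map
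$$R_z(w)=\tfrac12(3z-w),$$
which reflects $w$ through $z$ and halves its distance from $z$. Since $f(R_z(w))=\frac12(3f(z)-f(w))$ for every affine $f$, each family of slabs $S=S_{xy}$ satisfies
$$z\in S(1),\ w\in S(r)\quad\Longrightarrow\quad R_z(w)\in S\big(\tfrac{3+r}2\big).\tag{2}$$
In particular, if $z\in S(1)$ and $r\ge3$, then $R_z$ maps $S(r)$ into itself.

**Theorem 2 (Some data point sees many inseparable pairs).** *Let $z_1,\dots,z_N\in\mathbb R^d$, with repetitions allowed. Suppose that*

1. *at most $\Delta$ ordered pairs $(i,j)$, including those with $i=j$, satisfy $z_i=z_j$;*
2. *for each $l$, at most $\Delta$ ordered pairs $(i,j)$ satisfy $(z_i-z_j,z_j-z_l)>0$.*

*Then $\Delta>2^{-d-18}N^2$.*

*Proof.* We may assume $N\ge2$, so that $\Delta\ge2$. Let $\sigma$ range over the unordered pairs $\{i,j\}$ with $z_i\ne z_j$, and write $S_\sigma(r)$ for their slabs. By (1), each data point lies outside at most $\Delta$ of the slabs $S_\sigma(1)$. Put
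$$g(w)=\#\{\sigma:w\notin S_\sigma(3)\},\qquad q=\frac1{\Delta+1},\qquad\lambda=\frac{qN^2}{e\,2^d}.$$
Our aim is to bound $\lambda$ by an absolute constant, so we may also assume $\lambda\ge1$. The first three steps give separate estimates, which the remaining steps combine.

*Step 1: the entropy lost in one reflection.* Let $Q$ be a nonempty set of indices, and let $w$ be a random vector with bounded density and bounded support. Let $j$ be an independent uniform element of $Q$, and put $w'=R_{z_j}(w)$. Then $w'$ also has bounded density and support, and we claim that
$$h(w)-h(w')\le\log\frac{e\,2^d\,(\Delta+\mathbb E g(w))}{(\#Q)^2}.\tag{3}$$

Since $h(w'\mid j)=h(w)-d$, the symmetry of mutual information gives
$$h(w')=h(w)-d+\log\#Q-H(j\mid w').$$
List the indices $i\in Q$ in increasing order of $\|w'-z_i\|$, breaking ties by index, and let $G$ be the position of $j$. Then $w'$ and $G$ determine $j$. The geometric distribution maximises entropy on the positive integers for a given mean, so
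$$H(j\mid w')\le H(G)\le\log(e\,\mathbb EG).$$

If $z_i\ne z_j$, then $\|w'-z_i\|\le\|w'-z_j\|$ is equivalent to $f_{z_iz_j}(w')\ge0$, and hence to $f_{z_iz_j}(w)\le-3$. Almost surely, at most $g(w)$ ordered pairs satisfy this last inequality. Adding the coincident pairs and averaging over $j$ gives $\mathbb EG\le(\Delta+\mathbb Eg(w))/\#Q$, which proves (3).

*Step 2: repeated reflections return to a slab.* Fix $S=S_{xy}$ and $f=f_{xy}$. Let $\zeta_0,\zeta_1,\dots$ be independent samples from any one distribution on $S(1)$. Fix $w_0\in S(9)$ and put $w_{j+1}=R_{\zeta_j}(w_j)$. We claim that
$$P\big(w_{2s+1}\notin S(3)\big)\le4^{-s}\qquad(s=0,1,\dots).\tag{4}$$

By (2), $w_j\in S(6)$ for $j\ge1$, and on the event in (4) none of $w_0,\dots,w_{2s+1}$ lies in $S(3)$. Suppose that this event occurs, that $1\le j\le 2s$, and that $f(w_j)>3$. Then $f(w_{j+1})$ is negative, and is therefore less than $-3$. This forces $3f(\zeta_j)<f(w_j)-6\le0$. The case $f(w_j)<-3$ is symmetric.

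Given $w_1$, the numbers $f(\zeta_1),\dots,f(\zeta_{2s})$ must therefore have prescribed alternating signs. The probability of this is $\big(P(f(\zeta_0)>0)\,P(f(\zeta_0)<0)\big)^s\le4^{-s}$.

*Step 3: widening a slab.* If $B$ is a convex body with $|B\cap S(3)|>0$, then
$$\log\frac{|B\cap S(9)|}{|B\cap S(3)|}\ge\frac{|B\setminus S(3)|}{|B|}.\tag{5}$$
This follows from [13], but the proof is short. Let $u$ be the right-hand side, and let $F(r)$ be the proportion of $B$ on which $f>r$. The Brunn–Minkowski inequality makes $F$ log-concave, so $F(9)F(-3)\le F(3)^2$. Hence
$$F(3)-F(9)\ge F(3)\,\frac{F(-3)-F(3)}{F(-3)}\ge F(3)(1-u).$$
Adding the same estimate for $-f$ shows that the ratio on the left of (5) is at least $1+u$. Finally, $\log(1+u)\ge u$ on $[0,1]$.

*Step 4: a shrinking random body.* Let $K$ be a ball about the origin with radius greater than $3\max_i\|z_i\|$, so that every $R_{z_i}$ maps $K$ into itself. Choose an index $o$ uniformly, and call $\sigma$ *eligible* if $z_o\in S_\sigma(1)$. Select each eligible pair independently with probability $q$, and give each selected pair an independent uniform label $\tau_\sigma\in(0,1)$. For $T\in[0,1]$, set
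$$B_T=K\cap\bigcap_{\sigma\text{ selected},\ \tau_\sigma\le T}S_\sigma(3)\ \cap\bigcap_{\sigma\text{ selected},\ \tau_\sigma>T}S_\sigma(9).$$
These convex bodies decrease with $T$, and each contains a neighbourhood of $z_o$.

Let $Q$ be the set of indices $i$ such that $z_i\in S_\sigma(1)$ for every selected $\sigma$, and let $\alpha=\#Q/N$. Note that $o\in Q$. Write $P_0(\Sigma)$ for the probability that the set of selected pairs would be $\Sigma$ if all pairs were eligible. The probability that $o=i$ and the selected set is $\Sigma$ vanishes unless $i\in Q(\Sigma)$, and is always at most $N^{-1}(1-q)^{-\Delta}P_0(\Sigma)$. Summing over $i$ gives $P(\Sigma)\le e\,\alpha(\Sigma)P_0(\Sigma)$. Consequently
$$\mathbb E\,\alpha^{-1}\le e,\qquad\mathbb E\,\alpha^2\ge e^{-2},\tag{6}$$
where the second bound follows from the first by Jensen's inequality.

Define
$$\Phi(T)=\mathbb E\log\frac{|B_T|}{|B_1|},\qquad D(T)=-\Phi'(T).$$
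Given $o$, each eligible pair independently imposes no constraint, $S_\sigma(9)$ or $S_\sigma(3)$, with probabilities $1-q$, $q(1-T)$ and $qT$. Thus $\Phi$ is a polynomial. Let $B_T^\sigma$ be the body obtained by omitting any constraint from $\sigma$, and let $u_\sigma=|B_T^\sigma\setminus S_\sigma(3)|/|B_T^\sigma|$. The product rule and (5) give
$$D(T)=q\,\mathbb E\sum_{\sigma\text{ eligible}}\log\frac{|B_T^\sigma\cap S_\sigma(9)|}{|B_T^\sigma\cap S_\sigma(3)|}\ \ge\ q\,\mathbb E\sum_{\sigma\text{ eligible}}u_\sigma.$$

Now put
$$b_\sigma=\frac{|B_T\setminus S_\sigma(3)|}{|B_T|},\qquad U=q\sum_{\text{all }\sigma}b_\sigma,\qquad V=\sum_{\sigma\text{ selected}}b_\sigma.$$
The constraint from $\sigma$ removes only points outside $S_\sigma(3)$, so $b_\sigma\le u_\sigma$. At most $\Delta$ pairs are ineligible. Moreover, given $o$, the value of $u_\sigma$ is independent of whether $\sigma$ is selected. It follows that
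$$\mathbb EU\le D(T)+1,\qquad\mathbb EV\le D(T).\tag{7}$$

*Step 5: the body shrinks quickly.* Fix $T$ and an outcome of the construction. Let $w_0$ be uniform in $B_T$ and put $w_{j+1}=R_{\zeta_j}(w_j)$, where the $\zeta_j$ are data points with independent uniform indices in $Q$.

By (2), every $w_j$ lies in $B_T$. Also by (2), the sequence can leave a slab $S_\sigma(3)$ at step $j$ only if $\zeta_j\notin S_\sigma(1)$. Hence $g(w_j)\le g(w_0)+j\Delta$. The mean of $q\,g(w_0)$ is $U$, so (3) gives
$$h(w_j)-h(w_{j+1})\le\log\frac{U+j+1}{\lambda\alpha^2}.\tag{8}$$
For $j=0$ the left-hand side is nonnegative, because the uniform distribution has the largest entropy on $B_T$. Therefore $U+1\ge\lambda\alpha^2$. Averaging, and using (6) and (7), we obtain
$$D(T)\ge e^{-2}\lambda-2.\tag{9}$$

*Step 6: the body cannot shrink far.* Continue with the same fixed outcome. Let $s\ge0$ be the least integer with $4^s\ge2V$, and put $J=2s+1$, so that $J\le4+\log(1+V)$.

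For a selected pair, (2) and (4) give $P(w_J\notin S_\sigma(3))\le4^{-s}b_\sigma$. Thus $\delta=P(w_J\notin B_1)\le\frac12$. Conditioning on whether $w_J\in B_1$, we find
$$h(w_J)\le1+(1-\delta)\log|B_1|+\delta\log|B_T|.$$
Since $h(w_0)=\log|B_T|$ and $\lambda\ge1$, summing (8) over $0\le j<J$ gives
$$\tfrac12\log\frac{|B_T|}{|B_1|}-1\le J\log\frac{U+J}{\alpha^2}.$$

Let $W=U+V+\alpha^{-1}+16$. Then $J\le2\log W$ and $U+J\le W$, so
$$\log\frac{|B_T|}{|B_1|}\le2+12\log^2W\le13\log^2W.$$
The function $\log^2$ is increasing and concave on $[16,\infty)$, and $\mathbb EW\le2D(T)+20$ by (6) and (7). Hence
$$\Phi(T)\le13\log^2\big(2D(T)+20\big).\tag{10}$$

*Step 7: comparing the two estimates.* Let $M=\max_{[0,1]}T\Phi(T)$, and suppose that $M\ge2^{11}$. Since $\Phi(1)=0$, the maximum is attained at an interior point. There we have $\Phi=TD$, and so $D=\Phi^2/M$. As $\Phi\ge M$ at this point, we may write $\Phi=2^{11}r^2$ with $r\ge1$, and then $D\le2^{11}r^4$. Now (10) gives
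$$2048\,r^2\le13\,(12.1+4\log r)^2\le13\,(12.1\,r)^2<1904\,r^2,$$
which is impossible. By (9), therefore,
$$2^{11}>\tfrac12\Phi(\tfrac12)=\tfrac12\int_{1/2}^1D(T)\,dT\ge\tfrac14\big(e^{-2}\lambda-2\big).$$
Since $\Delta+1\le\frac32\Delta$, we conclude that
$$N^2=e\,2^d\lambda(\Delta+1)<\tfrac32e^3(2^{13}+2)\,2^d\Delta<2^{d+18}\Delta.\qquad\square$$

**Remark 3 (The role of reflection).** The argument of [4] uses the map $w\mapsto\frac12(w+z)$. Under this map, a point just outside a slab can remain outside indefinitely if the data lie on the nearby face. Under $R_z$, remaining outside requires data from the two halves of the slab in alternation. This is why (4) holds for every distribution.

Theorem 2 settles the order of magnitude in the obtuse triangle problem. We count three distinct collinear points as an obtuse triangle.

**Corollary 4 (Obtuse triangles).** *Any $N\ge2^{d+19}$ distinct points in $\mathbb R^d$ determine at least $2^{-d-18}\binom N3$ obtuse triangles. The infimum, over atomless distributions on $\mathbb R^d$, of the probability that three independent samples form an obtuse triangle lies between $2^{-d-18}$ and $2^{-d+3}$.*

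*Proof.* Any $j\ge2^{d+18}$ distinct points satisfy the first hypothesis of Theorem 2 with $\Delta=2^{-d-18}j^2$, so they must violate the second. One of them therefore belongs to more than $2^{-d-18}j^2$ obtuse triangles. Delete this point and repeat while $j\ge N/2$. No triangle is counted twice, and $\sum_{N/2\le j\le N}j^2\ge\frac7{24}N^3\ge\binom N3$. This proves the first claim. Applying it to a random sample gives the lower bound on the probability.

For the upper bound, take the $2^{d-1}+1$ points of [5], any three of which form an acute triangle. Spread equal masses uniformly over sufficiently small balls about them. An obtuse triangle must then have two vertices in one ball, which has probability at most $3/(2^{d-1}+1)$. $\square$

## 3. Excess relative dimension forces the classes apart

We now return to two classes with distributions $X$ and $Y$. Let $X\wedge Y$ be the largest measure dominated by both. Its total mass is $2\beta$, where $\beta$ is the *Bayes error*: the least error of any classifier when the two classes are equally likely.

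Given one example $y\sim Y$ and one example $c\sim X$, the classifier $F_0$ of [1] assigns a point $x$ to $Y$ when $(x-y,y-c)\ge0$. Its error on the class $X$ is
$$\operatorname{err}(Y,X)=P\big(c,x\sim X,\ y\sim Y:(x-y,y-c)\ge0\big)=\mathbb E_{c\sim X}\,2^{-n_c(Y,X)-1}.$$
The next theorem relates these quantities, and answers our question when $X=Y$.

**Theorem 5 (Relative dimension about data points).** *For all distributions $X,Y$ on $\mathbb R^d$ and all $t\ge0$,*
$$(X\wedge Y)\big\{c:n_c(Y,X)\ge d+17+t\big\}\le2^{-t/2}.$$

*Proof.* Let $A$ be the set in question, and suppose that $a=(X\wedge Y)(A)>0$. Let $\mu$ be the normalised restriction of $X\wedge Y$ to $A$. Since $a\mu\le X$ and $a\mu\le Y$, every $c\in A$ satisfies
$$P\big(x,y\sim\mu:(x-y,y-c)\ge0\big)\le\epsilon:=a^{-2}\,2^{-d-18-t}.$$

Sample $z_1,\dots,z_N$ independently from $\mu$, and let $\Delta_l$ count the ordered pairs $(i,j)$ with $(z_i-z_j,z_j-z_l)\ge0$. Given $z_l$, this count has mean at most $\epsilon N^2+3N$, and changing one other point alters it by at most $2N$. By McDiarmid's inequality, it exceeds its mean by $\delta N^2$ with probability at most $e^{-\delta^2N/2}$.

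For any $\delta>0$ and sufficiently large $N$, some sample therefore has $\max_l\Delta_l\le(\epsilon+2\delta)N^2$. Each $\Delta_l$ includes all coincident pairs, so both hypotheses of Theorem 2 hold with $\Delta=\max_l\Delta_l$. Letting $\delta\to0$ gives $\epsilon\ge2^{-d-18}$, that is, $a^2\le2^{-t}$. $\square$

**Corollary 6 (Intrinsic dimension and one shot learning).** *Let $\mathcal D,X,Y$ be distributions on $\mathbb R^d$, and let $t\ge0$.*

1. *We have $P(c\sim\mathcal D:n_c(\mathcal D)\ge d+17+t)\le2^{-t/2}$ and $\mathbb E_{c\sim\mathcal D}\,n_c(\mathcal D)<d+20$.*
2. *If $n_c(Y,X)\ge d+17+t$ with probability at least $1-\delta$ for $c\sim X$, then $2\beta\le\delta+2^{-t/2}$.*
3. *We have $\operatorname{err}(Y,X)\ge2^{-d-17}\beta^3$.*

*Proof.* For the first part, take $X=Y=\mathcal D$ and note that $\int_0^\infty2^{-t/2}\,dt<3$. For the second, the exceptional centres have measure at most $\delta$ under $X\wedge Y$, and Theorem 5 bounds the measure of the rest.

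For the third, put $\gamma=2^{-d-18}$ and $p(c)=2^{-n_c(Y,X)-1}$. Theorem 5 gives $X\{p>\epsilon\}\ge2\beta-\sqrt{\epsilon/\gamma}$ for $0<\epsilon\le\gamma$. Hence
$$\operatorname{err}(Y,X)\ge\int_0^{4\gamma\beta^2}\big(2\beta-\sqrt{\epsilon/\gamma}\big)\,d\epsilon=\tfrac83\gamma\beta^3.\qquad\square$$

The dependence on $d$, $t$ and $\beta$ in these estimates is optimal.

**Theorem 7 (Sharpness).** *Let $d\ge4$.*

1. *Some distribution $\mathcal D$ on $\mathbb R^d$ has $n_c(\mathcal D)>d-3$ at every point of its support.*
2. *For each $t\ge0$, some $\mathcal D$ has $P(c\sim\mathcal D:n_c(\mathcal D)\ge d-6+t)\ge2^{-t/2}$.*
3. *For each $\beta\in(0,\frac12]$, some $X,Y$ with Bayes error $\beta$ have $\operatorname{err}(Y,X)\le2^{-d+8}\beta^3$.*

*Proof.* For the first part, take the uniform distribution on the acute set of [5]. For its points, $(x-y,y-c)\ge0$ only when $y=x$ or $y=c$. This has probability less than $2^{2-d}$.

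For the other parts, take an acute set of $2^{d-4}+1$ points in $\mathbb R^{d-3}$. Lift it to a sphere in $\mathbb R^{d-2}$ by $v\mapsto(v,\sqrt{r^2-\|v\|^2})$, where $r$ is large enough that the set remains acute. Let $\rho$ spread equal masses uniformly over small spherical caps about the lifted points. If the caps are small enough, then $(x-y,y-c)\ge0$ requires $y$ to share a cap with $x$ or $c$. Thus, for every $c$ in the support of $\rho$,
$$P\big(x,y\sim\rho:(x-y,y-c)\ge0\big)<2^{5-d}.\tag{11}$$

Let $\nu$ be uniform on the circle of radius $2r$ about the origin in the remaining two coordinates. Put $\mathcal D=a\rho+(1-a)\nu$ with $a=2^{-t/2}$. For $c$ in the support of $\rho$,
$$(x-y,y-c)=\begin{cases}-\frac12\|x-y\|^2&\text{if }x,y\sim\nu,\\-\frac12\|y-c\|^2&\text{if }x\sim\nu,\ y\sim\rho,\\-4r^2-(x,c)&\text{if }x\sim\rho,\ y\sim\nu.\end{cases}$$
Each expression is almost surely negative. By (11), $2^{-n_c(\mathcal D)-1}<a^2\,2^{5-d}$, which proves the second part.

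Finally, let $X=2\beta\rho+(1-2\beta)\delta_0$, where $\delta_0$ is the point mass at the origin, and let $Y=2\beta\rho+(1-2\beta)\nu$. These have Bayes error $\beta$. The inner product $(x-y,y-c)$ is negative when $y\sim\nu$. It is also almost surely negative when $y\sim\rho$ and at least one of $x,c$ is $0$. An error therefore requires all three points to come from $\rho$, and (11) gives $\operatorname{err}(Y,X)\le(2\beta)^3\,2^{5-d}$. $\square$

## 4. Centres estimated from many examples

A learner with many examples can approach the centre of a sphere by averaging them. We now find how quickly this can raise the intrinsic dimension. Let $c$ be the mean of $m\ge4d$ independent samples from $\mathcal D$, let $x,y$ be two further independent samples, and put
$$p_m(\mathcal D)=P\big((x-y,y-c)\ge0\big).$$
This event is closed. To prove a universal lower bound, we may therefore assume that $\mathcal D$ has a density, by adding Gaussian noise and letting its variance tend to zero.

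Sample $m$ pairs of points from $\mathcal D$. Let $v_1,\dots,v_m$ be their differences, and let $c_0$ be the mean of all $2m$ points. Choosing one point from each pair realises the centre as
$$c=c_0+\frac1{2m}\sum_i\varepsilon_iv_i,$$
with independent uniform signs $\varepsilon_i$. Define the symmetric convex bodies
$$Z=\sum_{i=1}^m[-v_i,v_i],\qquad A=\frac{\sqrt d}{4m^{3/2}}\,Z.$$

Let $\ell$ be a linear functional, and split the indices into $d$ blocks of size at most $2m/d$. By the Paley–Zygmund inequality, a sum $\sum\varepsilon_ia_i$ is at least $(\frac12\sum a_i^2)^{1/2}$ with probability at least $\frac1{24}$. With this probability, the sum of $\varepsilon_i\ell(v_i)$ over a block is thus at least $\frac12\sqrt{d/m}$ times the sum of $|\ell(v_i)|$ over that block. The blocks are independent, so
$$P_\varepsilon\big(\ell(c-c_0)\ge\max\nolimits_A\ell\big)\ge24^{-d}.\tag{12}$$

Next we find a body which captures much of $\mathcal D$. Consider the norm
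$$\|v\|_Z=\frac{|Z+[-v,v]|}{|Z|}-1=\frac{2\|v\|\operatorname{vol}_{d-1}(\operatorname{proj}_{v^\perp}Z)}{|Z|},$$
and let $K=\{v:\|v\|_Z\le4d/m\}$. The volume of a sum of segments $[-v_i,v_i]$ is $2^d$ times the sum of the absolute determinants of all $d$-element subsets of the $v_i$. If $v=x-y$ is adjoined as an $(m+1)$st vector, the determinants involving it make up the proportion $\|v\|_Z/(1+\|v\|_Z)$ of this sum. By exchangeability, that proportion has mean $d/(m+1)$.

Markov's inequality now gives $P(x-y\in K)\ge\frac12$. So $a=P(x-y\in K\mid Z)$ satisfies $\mathbb Ea^2\ge\frac14$. Fix the $2m$ sampled points, and choose $y_0$ with $\mathcal D(y_0+K)\ge a$.

Petty's projection inequality [15] states that, for any convex body $Z$,
$$|Z|^{d-1}\,\big|\{v:\|v\|\operatorname{vol}_{d-1}(\operatorname{proj}_{v^\perp}Z)\le1\}\big|\le(\kappa_d/\kappa_{d-1})^d,$$
where $\kappa_d$ is the volume of the unit ball. Since $\kappa_d/\kappa_{d-1}\le\sqrt{2\pi/d}$, it gives $|K|\le(\sqrt{8\pi d}/m)^d|Z|$. Also, if $v\in Z$ then $Z+s[-v,v]\subset(1+s)Z$, and letting $s\to0$ shows that $\|v\|_Z\le d$. Together these give
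$$\frac{|A|}{|K|}\ge\big(4\sqrt{8\pi m}\big)^{-d},\qquad A\subset\theta K,\quad\text{where }\theta=\tfrac1{16}\sqrt{d/m}.\tag{13}$$

For $x\ne c_0$, let $e_x$ be the positive multiple of $x-c_0$ on the boundary of $K$, and form the tube $L_x=[x,x+e_x]+A$. By (13), it contains at least $1/(2\theta)$ translates of $A$ with disjoint interiors. It lies in $y_0+3K$ whenever $x\in y_0+K$.

The function $\psi=\mathbb E_x\big[\mathbf 1_{\{x\in y_0+K\}}\mathbf 1_{L_x}/|L_x|\big]$ therefore has integral at least $a$ and is supported in $y_0+3K$. By the Cauchy–Schwarz inequality,
$$\frac{a^2}{3^d|K|}\le\int\psi^2\le\frac{2\theta}{|A|}\,P_{x,y}(L_x\cap L_y\ne\emptyset).\tag{14}$$

If the tubes meet, then $s(x-c_0)-s'(y-c_0)\in2A$ for some $s,s'\ge1$. Let $\ell$ be the linear part of $f=f_{xy}$, and let $\eta=\max_A\ell$. Applying $\ell$ gives
$$s\big(1-f(c_0)\big)+s'\big(1+f(c_0)\big)\le2\eta,$$
so one of $1\pm f(c_0)$ is at most $\eta$. By (12), applied to $\ell$ or $-\ell$, we then have $|f(c)|\ge1$ with probability at least $24^{-d}$.

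By (1) and symmetry, $p_m(\mathcal D)=\frac12P(|f_{xy}(c)|\ge1)$. Averaging (14) and using (13), we obtain
$$p_m(\mathcal D)\ge\sqrt{m/d}\,\big(288\sqrt{8\pi m}\big)^{-d}\ge2^{-11d}\,m^{-(d-1)/2}.$$

For comparison, let $\mathcal D$ be uniform on the unit sphere, with $d\ge2$, and write $r=\|x-y\|$. Then $(x-y,y-c)=-\frac12r^2-(x-y,c)$. Since $\mathbb Ee^{(u,z)}\le e^{\|u\|^2/(2d)}$ for $z\sim\mathcal D$, Chernoff's bound gives $p_m(\mathcal D)\le\mathbb Ee^{-mdr^2/8}$. A small spherical cap has less area than the hemisphere with the same rim, so $P(r\le s)\le s^{d-1}$. Integrating this bound gives
$$p_m(\mathcal D)\le\Gamma\big(\tfrac{d+1}2\big)\Big(\frac8{md}\Big)^{(d-1)/2}\le\Big(\frac8m\Big)^{(d-1)/2}.$$

We collect these two estimates in a theorem.

**Theorem 8 (Separability about an empirical mean).** *For $d\ge2$ and $m\ge4d$,*
$$2^{-11d}\,m^{-(d-1)/2}\le\inf_{\mathcal D}p_m(\mathcal D)\le8^{(d-1)/2}\,m^{-(d-1)/2},$$
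*where the infimum is over all distributions on $\mathbb R^d$.*

On the scale of Definition 1, the largest dimension attainable with $m$ examples is therefore $\frac{d-1}2\log m+O(d)$, and the sphere attains it up to the $O(d)$ term.

## 5. Conclusion

The intrinsic dimension of [1] was calibrated on a single distribution, the uniform ball. Theorem 5 shows that, once the centre is a typical data point, the value $d$ is an upper bound for all distributions up to an additive constant. A substantially larger relative dimension can then occur only when the two classes barely overlap. Theorem 8 shows that averaging many examples raises this bound only logarithmically in their number.

We have not optimised the constants, and in low dimensions the earlier bounds on obtuse triangles remain stronger. It is open whether the least obtuse probability, multiplied by $2^d$, converges as $d\to\infty$. We also do not know whether Theorem 8 extends, with suitable constants, to all $2\le m<4d$.
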